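\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sm}{\sigma_\tau^{\bar\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NG}{\mathrm{NG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Lv}{\mathcal{L}_v}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{sum}}}
\newcommand{\Lp}{\mathcal{L}_\pi}
\newcommand{\Lq}{\mathcal{L}_q}

\title{\bfseries Best-Response-Based Learning in Zero-Sum Stochastic Games: A Short Proof of the Finite-Sample Bounds}
\author{Claude}
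\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample guarantees of Chen, Zhang, Mazumdar, Ozdaglar, and Wierman for value iteration with smoothed best response (VI-SBR), a decentralized learning algorithm for two-player zero-sum stochastic games. We prove a single bound on the expected Nash gap. It implies both of their theorems for stochastic games, with the stated dependence on every parameter, and in particular their $\tilde{\mathcal O}(\epsilon^{-8})$ sample complexity. It also holds without their aperiodicity assumption. Technically, we weight the squared errors of the $q$-functions by worst-case hitting times. The weights work for all policies at once, so the time-inhomogeneous Markovian noise is handled by a one-step calculation. The policies are handled by a be-the-leader inequality.
\end{abstract}

\section{Introduction}
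A basic question in multi-agent reinforcement learning is whether self-interested players can reach an equilibrium when each sees only the state, its own actions, and its own payoffs. A natural rule for such a player is to estimate the payoff of each action and to shift its policy gradually toward a smoothed best response. For discounted zero-sum stochastic games, \citet{chen2024}, extending \citet{chen2023}, combined this rule with value iteration and proved finite-sample bounds for the resulting algorithm, VI-SBR. Their main result is that, with uniform exploration added, $\tilde{\mathcal O}(\epsilon^{-8})$ samples from one trajectory suffice for an expected Nash gap of $\epsilon$.

Their proof is long, mainly for two reasons. First, the sampling policy changes at every step. This is treated through a mixing estimate that is uniform over policies, a perturbation bound for stationary distributions, and a five-term decomposition of the noise over a mixing window. Second, the policies are analyzed through the gradient and curvature of a regularized Nash gap, in auxiliary games that are not exactly zero-sum. Their theorem without exploration also needs a bootstrapping argument to solve a cyclic system of drift inequalities.

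In this paper, we prove the same guarantees for the same algorithm without these steps.

\begin{itemize}
\item \textbf{One Bound for Both Theorems.} Theorem~\ref{thm:main} covers VI-SBR with and without exploration, under constant and diminishing stepsizes. The two theorems of \citet[Section 3.2]{chen2024} follow by comparing terms (Corollaries~\ref{co:explore} and~\ref{co:softmax}). Theorem~\ref{thm:main} needs only irreducibility, a relaxation that they left for future work.

\item \textbf{Technical Contributions.} The main simplification is the analysis of the $q$-functions. Worst-case hitting times satisfy a Poisson \emph{inequality} for every action pair simultaneously. Using them as weights gives a drift inequality that never refers to the stationary distribution or the mixing time of the current policy. For the policies, we evaluate a log-sum-exp function at its next maximizer, which avoids differentiating the Lyapunov function. The resulting recursions are solved one after another. The whole proof is in Section~\ref{sec:proof}. It uses no lemma of \citet{chen2024}, and quotes only textbook facts on hitting times and the Bellman equation.
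\end{itemize}

\subsection{Related Literature}

\textbf{Zero-Sum Matrix Games.} The inner loop of VI-SBR goes back to \citet{leslie2003}. Our Lyapunov function for the policies is the one that \citet{faizal2024} used for matrix games, a smoothed version of the function of \citet{harris1998}. They obtain its drift from a Hessian bound. We instead use the be-the-leader argument of online learning \citep{kalai2005}.

\textbf{Zero-Sum Stochastic Games.} The closest work is \citet{chen2024}. We take from it the quantity $\|v_t^1+v_t^2\|_\infty$ and its recursion, as well as the order in which the recursions are solved in its Appendix~D. The rest of our outer-loop analysis is standard error propagation for the value iteration of \citet{shapley1953}; see \citet{perolat2015}. A bound on the Nash gap by a local duality gap plus a Bellman residual is also used by \citet{zhang2026}. Related best-response dynamics are analyzed asymptotically by \citet{sayin2021} and \citet{donmez2026}. For gradient and mirror-descent algorithms, \citet{wei2021}, \citet{cai2023}, and \citet{zhang2026} give finite-sample bounds under a uniform bound on hitting times, the last with sample complexity $\tilde{\mathcal O}(\epsilon^{-4})$. These results do not apply to VI-SBR.

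\textbf{Markovian Noise.} Adding a correction of the order of the stepsize to a Lyapunov function is classical, and the correction usually comes from a Poisson equation \citep{benveniste1990,kushner2003}. For time-varying policies, \citet{nanda2025} and \citet{singh2026} use solutions of Poisson equations that depend on the current policy. For a fixed behavior policy, \citet{peng2026} analyzes $Q$-learning through hitting times of the reversed chain and allows periodicity. Our Lemma~\ref{le:hitting} is the Bellman inequality of a stochastic shortest path problem \citep{bertsekas1991} combined with Kac's formula, and is not new in itself. Our contribution is its use as a policy-independent correction.

\textbf{Organization.} Section~\ref{sec:game} states the model, the algorithm, and the results. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} concludes. The comparison of terms for the corollaries is in Appendix~\ref{ap:corollaries}.

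\section{Two-Player Zero-Sum Stochastic Games}\label{sec:game}
The game has a set $\mathcal S$ of $n$ states, finite action sets $\mathcal A^1,\mathcal A^2$, transition probabilities $p(s'\mid s,a^1,a^2)$, and a discount factor $\gamma\in(0,1)$. The rewards satisfy $R_1(s,a^1,a^2)=-R_2(s,a^2,a^1)\in[-1,1]$. We write $-i$ for the opponent of player $i$, and set
\[
H=\frac1{1-\gamma},\qquad m=\max(|\mathcal A^1|,|\mathcal A^2|).
\]
We assume $m\ge2$, as otherwise there is nothing to learn. For stationary policies $\pi^i:\mathcal S\to\Delta(\mathcal A^i)$, let $U^i(\pi^i,\pi^{-i})$ be the expected discounted reward of player $i$ from a fixed initial distribution.

\begin{definition}
The Nash gap of $(\pi^1,\pi^2)$ is
\[
\NG(\pi^1,\pi^2)=\sum_{i=1,2}\Big(\max_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i})-U^i(\pi^i,\pi^{-i})\Big)
=\max_{\hat\pi^1}U^1(\hat\pi^1,\pi^2)-\min_{\hat\pi^2}U^1(\pi^1,\hat\pi^2).
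\]
\end{definition}

\textbf{Additional Notation.} For $q^i\in\mathbb R^{\mathcal S\times\mathcal A^i}$, we write $q^i(s)$ for the vector $q^i(s,\cdot)$. The notation $a\lesssim b$ means that $a$ is at most an \emph{absolute} constant times $b$.

\subsection{Algorithm}
Fix a temperature $\tau>0$ and an exploration rate $\bar\epsilon\in[0,1]$. For $x\in\mathbb R^{\mathcal A^i}$, let
\[
[\sigma_\tau(x)](a)=\frac{e^{x(a)/\tau}}{\sum_{a'}e^{x(a')/\tau}},\qquad
\sm(x)=\bar\epsilon\,\mathrm{Unif}(\mathcal A^i)+(1-\bar\epsilon)\,\sigma_\tau(x).
\]
Algorithm~\ref{algo} is VI-SBR when $\bar\epsilon=0$, and its exploration-enhanced variant when $\bar\epsilon>0$. Given the past, the players draw their actions independently.

\begin{algorithm}[ht]\caption{VI-SBR \citep{chen2024}, for Player $i$}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $v_0^i=0$, $q_{0,0}^i=0$, and $\pi_{0,0}^i(s)=\mathrm{Unif}(\mathcal A^i)$ for all $s$
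\FOR{$t=0,1,\dots,T$}
\FOR{$k=0,1,\dots,K-1$}
\STATE $\pi_{t,k+1}^i(s)=(1-\beta_k)\pi_{t,k}^i(s)+\beta_k\sm(q_{t,k}^i(s))$ for all $s$
\STATE Play $A_k^i\sim\pi_{t,k+1}^i(\cdot\mid S_k)$, and observe the reward and $S_{k+1}\sim p(\cdot\mid S_k,A_k^1,A_k^2)$
\STATE $q_{t,k+1}^i(S_k,A_k^i)=(1-\alpha_k)q_{t,k}^i(S_k,A_k^i)+\alpha_k\big(R_i(S_k,A_k^i,A_k^{-i})+\gamma v_t^i(S_{k+1})\big)$;\\ all other entries are unchanged
\ENDFOR
\STATE $v_{t+1}^i(s)=\pi_{t,K}^i(s)^\top q_{t,K}^i(s)$ for all $s$
\STATE $S_0=S_K$, $q_{t+1,0}^i=q_{t,K}^i$, and $\pi_{t+1,0}^i=\pi_{t,K}^i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Finite-Sample Analysis}

\begin{assumption}\label{as:MC}
Each pair $d$ of deterministic stationary policies induces an irreducible transition matrix $P_d$ on $\mathcal S$.
\end{assumption}

Let $\mu_d$ be the stationary distribution of $P_d$, and let $N_s=\min\{k\ge1:S_k=s\}$. For a finite irreducible chain, $N_s$ has finite mean from every starting state, and Kac's formula states that $\E_d[N_s\mid S_0=s]=1/\mu_d(s)$ \citep[Section 1.5]{levin2017}. Let $\mu_{\min}>0$ be any lower bound on all the numbers $\mu_d(s)$, such as the constant $\mu_{\min}$ of \citet{chen2024}. Define
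\[
D=\max_{d,s,s'}\E_d[N_s\mid S_0=s'],\quad
\ell_\tau=\frac1{1+(m-1)e^{2H/\tau}},\quad
\ell=\frac{\bar\epsilon}m+(1-\bar\epsilon)\ell_\tau,\quad
\lambda=\mu_{\min}\ell .
\]
Since $\mu_{\min}\le1/n$ and $\ell\le1/m$, we have $nm\lambda\le1$.

\begin{condition}\label{con:stepsize}
For some $c\in(0,1)$ and all $k\ge0$, we have $\alpha_k\in(0,1]$, $\beta_k=c\alpha_k$, and $(1-\beta_k/2)\alpha_k\le\alpha_{k+1}\le\alpha_k$.
\end{condition}

The last requirement holds for constant stepsizes. It also holds for $\alpha_k=\alpha/(k+h)$ and $\beta_k=\beta/(k+h)$ with $\beta\ge2$, because then $\alpha_{k+1}/\alpha_k\ge1-1/(k+h)$.

\begin{theorem}\label{thm:main}
Let both players run Algorithm~\ref{algo} under Assumption~\ref{as:MC} and Condition~\ref{con:stepsize}. Set
\[
\rho_k=\prod_{j<k}(1-\beta_j),\qquad
\delta_k=\bigg(\frac{nmc^2}{\lambda^2}+\Big(\frac1\lambda+D\Big)\alpha_k\bigg)^{1/2}.
\]
Then, for all $T\ge0$ and $K\ge1$,
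\begin{equation}\label{eq:main}
\E[\NG(\pi_{T,K}^1,\pi_{T,K}^2)]\lesssim H\gamma^T+H^2\tau\log m+H^3\bar\epsilon+\frac{H^4}\tau\big(\sqrt{nm}\,\rho_K+\delta_K\big).
\end{equation}
\end{theorem}

The four terms are the value-iteration error, the smoothing bias, the exploration bias, and the inner-loop error. In the last term, $\rho_K$ accounts for the initialization, and $\delta_K$ for the movement of the policies and the sampling noise.

We next state the two theorems of \citet{chen2024} in their original form, which involves a mixing time. Suppose that every $P_d$ is also aperiodic, as they assume. For $\beta\in(0,1)$, let $z_\beta$ be any positive integer with $\|P_d^{z_\beta}(s,\cdot)-\mu_d\|_{\mathrm{TV}}\le\beta$ for all $d$ and $s$, such as their uniform mixing time. There are finitely many $d$, and each chain converges geometrically \citep[Theorem 4.9]{levin2017}, so one can take $z_\beta=\mathcal O(\log(1/\beta))$. Both corollaries assume aperiodicity, $T\ge1$, and the hypotheses of Theorem~\ref{thm:main}.

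\begin{corollary}[With exploration]\label{co:explore}
Let $\bar\epsilon=\tau\in(0,1]$, and use constant stepsizes with $\beta/\alpha\le\mu_{\min}\tau/(2m)$. Then, for all $K\ge1$,
\begin{align*}
\E[\NG(\pi_{T,K}^1,\pi_{T,K}^2)]\lesssim{}& H^2T\gamma^{T-1}+\frac{H^4n^{1/2}m^{5/2}}{\mu_{\min}\tau^2}\frac\beta\alpha+\frac{H^4m^{3/2}z_\beta\alpha^{1/2}}{\mu_{\min}^{1/2}\tau^{3/2}}\\
&+\frac{H^4n^{1/2}m^{3/2}}\tau K(1-\beta)^K+H^3m\tau+\frac{H^4m^2\beta}\tau .
\end{align*}
Moreover, an expected Nash gap of at most $\epsilon$ is achieved with $\mathcal O(\epsilon^{-8}\log^2(1/\epsilon))$ samples, with or without aperiodicity.
\end{corollary}

\begin{corollary}[Without exploration]\label{co:softmax}
Let $\bar\epsilon=0$, $\tau\le H$, and
\begin{equation}\label{eq:ratio}
c\le\min\bigg\{\frac{\mu_{\min}\ell_\tau\tau}{34nm^2H^2},\ \frac{\mu_{\min}\ell_\tau^3\tau^3}{144m^2H^2}\bigg\}.
\end{equation}
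Set $L_{\mathrm{in}}=4H+2\tau\log m+8nmH^2$ and $\mathcal E=\frac{H^3m^2T}\tau\big(\frac{1+\gamma}2\big)^{T-1}+H^2\tau\log m$.
\begin{enumerate}[(1)]
\item For constant stepsizes and $K>z_\beta$,
\[
\E[\NG(\pi_{T,K}^1,\pi_{T,K}^2)]\lesssim\mathcal E+\frac{H^4m^2L_{\mathrm{in}}(K-z_\beta)^{1/2}}\tau\Big(1-\frac\beta2\Big)^{\frac{K-z_\beta-1}2}+\frac{H^4nm}c z_\beta^2\alpha^{1/2}.
\]
\item For $\alpha_k=\alpha/(k+h)$ and $\beta_k=4/(k+h)$, and any $K\ge k_0\ge1$,
\[
\E[\NG(\pi_{T,K}^1,\pi_{T,K}^2)]\lesssim\mathcal E+\frac{H^4L_{\mathrm{in}}nm}c\,z_{\beta_K}^2\Big(\frac{\alpha_K}{\alpha_{k_0}}\Big)^{1/2}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The original statements carry further restrictions on $c$ and $K$, which we do not need. Two details of indexing also differ. First, the original pseudocode stops at $t=T-1$, although the theorems concern $\pi_{T,K}$. Appendix~\ref{ap:corollaries} proves the corollaries for $\pi_{T-1,K}$ as well. Second, the original form of Corollary~\ref{co:softmax}~(1) allows $K=z_\beta$, where its second term vanishes. This endpoint must be excluded: as $\alpha\to0$ with $c,\tau,T$ fixed, the output tends to the uniform policies, while the bound tends to $\mathcal E$, which can be arbitrarily small.
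\end{remark}

\section{Proof of Theorem~\ref{thm:main}: A Hitting-Time-Based Approach}\label{sec:proof}
The Nash gap is at most $2H$. Hence \eqref{eq:main} is trivial if $\tau>1$, by its second term. It is also trivial if $\tau\le1$ and $c>\lambda/8$, since then $\delta_K>1/8$. We therefore assume
\begin{equation}\label{eq:wlog}
\tau\le1\qquad\text{and}\qquad\beta_k\le\eta_k/8,\quad\text{where }\eta_k:=\lambda\alpha_k\le1 .
\end{equation}

\subsection{The Lyapunov Functions}
For $v\in\mathbb R^{\mathcal S}$, let $\mathcal T^i(v)(s)$ be the matrix with $(a^i,a^{-i})$ entry $R_i(s,a^i,a^{-i})+\gamma\sum_{s'}p(s'\mid s,a^1,a^2)v(s')$. The payoff matrices of the $t$-th inner loop, the targets of the $q$-functions, and the estimation error are
\[
X_t^i(s)=\mathcal T^i(v_t^i)(s),\qquad
\bar q_{t,k}^i(s)=X_t^i(s)\pi_{t,k}^{-i}(s),\qquad
e_{t,k}=\max_{i=1,2}\|q_{t,k}^i-\bar q_{t,k}^i\|_\infty .
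\]
Let $(\cB v)(s)=\max_{u^1}\min_{u^2}(u^1)^\top\mathcal T^1(v)(s)u^2$, where $u^i$ ranges over $\Delta(\mathcal A^i)$. Let $\Phi(x)=\tau\log\sum_ae^{x(a)/\tau}$, so that $\Phi(x)\ge\max_ax(a)$. We use the Lyapunov functions
\[
\Lv(t)=\|\cB v_t^1-v_t^1\|_\infty,\qquad
\Ls(t)=\|v_t^1+v_t^2\|_\infty,\qquad
\Lp(t,k)=\max_s\sum_{i=1,2}\Phi(\bar q_{t,k}^i(s)),
\]
and a function $\Lq$ defined in Section~\ref{sec:q}. Because the rewards cancel,
\begin{equation}\label{eq:defect}
\text{every entry of }X_t^1(s)+X_t^2(s)^\top\text{ has absolute value at most }\gamma\Ls(t).
\end{equation}

\begin{lemma}\label{le:bounded}
All entries of $v_t^i$, $q_{t,k}^i$, $X_t^i(s)$, and $\bar q_{t,k}^i$ lie in $[-H,H]$. All entries of $\pi_{t,k}^i$ are at least $\ell$. Moreover, $\|\bar q_{t,k+1}^i-\bar q_{t,k}^i\|_\infty\le2H\beta_k$.
\end{lemma}
\begin{proof}
Every update is a convex combination and $1+\gamma H=H$, so the first claim follows by induction. It implies that the entries of $\sm(q_{t,k}^i(s))$ are at least $\ell$. So are those of the initial policy, which gives the second claim. The third follows from $\|\pi_{t,k+1}^{-i}(s)-\pi_{t,k}^{-i}(s)\|_1\le2\beta_k$.
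\end{proof}

\subsection{Analysis of the Outer Loop: the Value Functions}

\begin{lemma}\label{le:outer}
Let $G_t=\Lp(t,K)+\Ls(t)$. On every sample path,
\begin{align}
\NG(\pi_{t,K}^1,\pi_{t,K}^2)&\le2H\big(G_t+\Lv(t)\big),\label{eq:ng}\\
\Lv(t+1)&\le\gamma\Lv(t)+2G_t+2e_{t,K},\label{eq:v}\\
\Ls(t+1)&\le\gamma\Ls(t)+2e_{t,K}.\label{eq:sum}
\end{align}
\end{lemma}
\begin{proof}
Write $\pi^i=\pi_{t,K}^i$ and $v=v_t^1$. For $w\in\mathbb R^{\mathcal S}$, define
\[
(\cB^+w)(s)=\max_{a^1}\big[\mathcal T^1(w)(s)\pi^2(s)\big](a^1),\qquad
(\cB^-w)(s)=\min_{a^2}\big[\mathcal T^1(w)(s)^\top\pi^1(s)\big](a^2).
\]
The entries of $\mathcal T^1(w)(s)$ are $\gamma$-Lipschitz in $w$, so $\cB$ and $\cB^\pm$ are $\gamma$-contractions in $\|\cdot\|_\infty$. We have $(\cB^+v)(s)\le\Phi(\bar q_{t,K}^1(s))$, and \eqref{eq:defect} gives $-(\cB^-v)(s)\le\Phi(\bar q_{t,K}^2(s))+\Ls(t)$. Together with the definition of $\cB$, this yields
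\begin{equation}\label{eq:sandwich}
\cB^-v\le\cB v\le\cB^+v\le\cB^-v+G_t\one .
\end{equation}
By the Bellman equation for discounted Markov decision processes \citep[Chapter 6]{puterman1994}, the fixed point $v^+$ of $\cB^+$ is the largest value that player~1 can obtain against $\pi^2$. Likewise, the fixed point $v^-$ of $\cB^-$ is the smallest value to which player~2 can hold $\pi^1$. So the Nash gap is at most $\|v^+-v^-\|_\infty$. Contraction and \eqref{eq:sandwich} give $\|v^\pm-v\|_\infty\le H\|\cB^\pm v-v\|_\infty\le H(G_t+\Lv(t))$, which proves \eqref{eq:ng}.

By Line~8 of Algorithm~\ref{algo}, $v_{t+1}^i(s)$ is within $e_{t,K}$ of $\pi^i(s)^\top X_t^i(s)\pi^{-i}(s)$. Summing over $i$ and using \eqref{eq:defect} proves \eqref{eq:sum}. The number $\pi^1(s)^\top X_t^1(s)\pi^2(s)$ lies between $(\cB^-v)(s)$ and $(\cB^+v)(s)$, so \eqref{eq:sandwich} gives $\zeta:=\|v_{t+1}^1-\cB v\|_\infty\le G_t+e_{t,K}$. Finally,
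\[
\Lv(t+1)\le\|\cB v_{t+1}^1-\cB v\|_\infty+\zeta\le\gamma\big(\zeta+\Lv(t)\big)+\zeta,
\]
which proves \eqref{eq:v}.
\end{proof}

\subsection{Analysis of the Inner Loop: the Policies}
Let $\nu(u)=-\sum_au(a)\log u(a)\le\log m$ be the entropy of a distribution $u$ on $\mathcal A^i$. We need two standard properties of the softmax:
\begin{gather}
u^\top x+\tau\nu(u)\le\Phi(x),\quad\text{with equality at }u=\sigma_\tau(x),\label{eq:gibbs}\\
\|\sigma_\tau(x)-\sigma_\tau(x')\|_1\le\|x-x'\|_\infty/\tau.\label{eq:lip}
\end{gather}
The two sides of \eqref{eq:gibbs} differ by $\tau\,\mathrm{KL}(u\,\|\,\sigma_\tau(x))$. For \eqref{eq:lip}, the derivative of $\sigma_\tau$ at $x$ in a direction $w$ has $\ell_1$-norm $\E|w(A)-\E w(A)|/\tau$, where $A\sim\sigma_\tau(x)$. This is at most $\sqrt{\mathrm{Var}\,w(A)}/\tau\le\|w\|_\infty/\tau$.

\begin{lemma}\label{le:policy}
On every sample path,
\[
\Lp(t,k+1)\le(1-\beta_k)\Lp(t,k)+\beta_k\Big(\Ls(t)+2\tau\log m+4H\bar\epsilon+\frac{2H}\tau(e_{t,k}+2H\beta_k)\Big).
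\]
\end{lemma}
\begin{proof}
Fix $t$ and $s$ and drop them from the notation. With $b^i=\sm(q_k^i)$, the policy update gives $\bar q_{k+1}^i=(1-\beta_k)\bar q_k^i+\beta_kX^ib^{-i}$. Let $u^i=\sigma_\tau(\bar q_{k+1}^i)$. Using \eqref{eq:gibbs} twice,
\begin{align*}
\Phi(\bar q_{k+1}^i)&=(1-\beta_k)\big((u^i)^\top\bar q_k^i+\tau\nu(u^i)\big)+\beta_k\big((u^i)^\top X^ib^{-i}+\tau\nu(u^i)\big)\\
&\le(1-\beta_k)\Phi(\bar q_k^i)+\beta_k\big((b^i)^\top X^ib^{-i}+H\|u^i-b^i\|_1+\tau\log m\big).
\end{align*}
By \eqref{eq:lip} and Lemma~\ref{le:bounded}, $\|u^i-b^i\|_1\le2\bar\epsilon+(e_{t,k}+2H\beta_k)/\tau$. By \eqref{eq:defect}, $\sum_i(b^i)^\top X^ib^{-i}\le\Ls(t)$. Now sum over $i$ and maximize over $s$.
\end{proof}

\subsection{Analysis of the Inner Loop: the $q$-Functions}\label{sec:q}
The error at a state $s$ contracts only when $s$ is visited. Between visits, however, the worst-case expected time to reach $s$ drops by at least one per step on average, whatever the players do. We use this time as a weight, so that every step makes progress.

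\begin{lemma}\label{le:hitting}
For each $s\in\mathcal S$ there is a function $\psi_s:\mathcal S\to[0,D]$ such that
\[
\sum_{s''}p(s''\mid s',a^1,a^2)\,\psi_s(s'')\le\psi_s(s')-1+\frac{\one_{\{s'=s\}}}{\mu_{\min}}\qquad\text{for all }(s',a^1,a^2).
\]
\end{lemma}
\begin{proof}
For a deterministic pair $d$, let $g_d(s')=\E_d[N_s\mid S_0=s']$, and let $Q_d$ be $P_d$ with column $s$ set to zero. Then $g_d=\sum_{j\ge0}Q_d^j\one$ is finite, and $g_d=\one+Q_dg_d$. Choose $d$ to maximize $\one^\top g_d$. Given $(s',a^1,a^2)$, let $d'$ play $(a^1,a^2)$ at $s'$ and agree with $d$ elsewhere. Then
\[
g_{d'}-g_d=\sum_{j\ge0}Q_{d'}^j\,\big(\one+Q_{d'}g_d-g_d\big).
\]
The vector in parentheses vanishes outside $s'$. By the choice of $d$, its entry at $s'$ cannot be positive. That is,
\[
\sum_{s''\ne s}p(s''\mid s',a^1,a^2)\,g_d(s'')\le g_d(s')-1 .
\]
Set $\psi_s(s)=0$ and $\psi_s=g_d$ elsewhere. The claim follows, because $g_d(s)=1/\mu_d(s)\le1/\mu_{\min}$ by Kac's formula.
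\end{proof}

With $S_k$ the current state in the $t$-th inner loop, define
\[
\Lq(t,k)=\sum_{i,s,a}\big(1+\eta_k\psi_s(S_k)\big)\bigg(\frac{q_{t,k}^i(s,a)-\bar q_{t,k}^i(s,a)}{2H}\bigg)^2 .
\]

\begin{lemma}\label{le:q}
We have $\E[\Lq(t,k+1)]\le(1-\eta_k/2)\,\E[\Lq(t,k)]+4\eta_k\delta_k^2$.
\end{lemma}
\begin{proof}
Drop the index $t$, and write $\alpha,\beta,\eta$ for $\alpha_k,\beta_k,\eta_k$. Let $\E_k$ be the expectation given the history up to and including $S_k$. This history determines $q_k^i$, $\pi_{k+1}^i$, and $\bar q_{k+1}^i$. Fix $(i,s,a)$, and put
\[
y_k=\frac{(q_k^i-\bar q_k^i)(s,a)}{2H},\quad
x=\frac{(q_k^i-\bar q_{k+1}^i)(s,a)}{2H},\quad
\xi=\frac{R_i(S_k,A_k^i,A_k^{-i})+\gamma v^i(S_{k+1})-\bar q_{k+1}^i(s,a)}{2H}.
\]
By Lemma~\ref{le:bounded}, these numbers lie in $[-1,1]$ and $|x-y_k|\le\beta$. Let $L_k=(1+\eta_k\psi_s(S_k))y_k^2$ be the corresponding term of $\Lq$.

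\emph{The sampling step.} Let $J=\one_{\{S_k=s\}}$ and $I=\one_{\{(S_k,A_k^i)=(s,a)\}}$. The actions are drawn independently from $\pi_{k+1}^1$ and $\pi_{k+1}^2$, so
\[
y_{k+1}=(1-\alpha I)x+\alpha I\xi,\qquad \E_k[I\xi]=0,\qquad \E_k[I]\ge\ell J .
\]
Expanding the square gives the first inequality below. The second follows from Lemma~\ref{le:hitting} and the convexity bound $y_{k+1}^2\le x^2+\alpha I$:
\begin{align*}
\E_k[y_{k+1}^2]&\le(1-\alpha\ell J)\,x^2+\alpha^2\,\E_k[I],\\
\E_k[\psi_s(S_{k+1})y_{k+1}^2]&\le\big(\psi_s(S_k)-1+J/\mu_{\min}\big)x^2+\alpha D\,\E_k[I].
\end{align*}
Add $\eta$ times the second inequality to the first. Since $\eta/\mu_{\min}=\alpha\ell$, \emph{the indicator $J$ cancels}. As $\eta_{k+1}\le\eta$, we obtain
\begin{equation}\label{eq:cancel}
\E_k[L_{k+1}]\le(1-\eta)x^2+\eta\psi_s(S_k)x^2+\eta\alpha\Big(\frac1\lambda+D\Big)\E_k[I].
\end{equation}

\emph{The moving target.} It remains to replace $x$ by $y_k$. The Cauchy--Schwarz inequality gives $x^2\le y_k^2/(1-\eta/2)+2\beta^2/\eta$. Since $1-\eta\le(1-\eta/2)^2$ and $2\beta\le\eta/2$, we have
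\[
(1-\eta)x^2\le\Big(1-\frac\eta2\Big)y_k^2+\frac{2\beta^2}\eta,\qquad
x^2\le y_k^2+2\beta\le\Big(1-\frac\eta2\Big)y_k^2+\eta .
\]
We use these in the first and second terms of \eqref{eq:cancel}, respectively. With $\beta=c\eta/\lambda$, this yields
\[
\E_k[L_{k+1}]\le\Big(1-\frac\eta2\Big)L_k+\eta\bigg(\frac{2c^2}{\lambda^2}+\lambda\alpha D+\alpha\Big(\frac1\lambda+D\Big)\E_k[I]\bigg).
\]
Sum over the at most $2nm$ triples $(i,s,a)$. The indicators $I$ sum to $2$, and $nm\lambda\le1$, so the error terms sum to at most $4\eta\delta_k^2$.
\end{proof}

\subsection{Solving the Drift Inequalities}
Suppose that $Z_{k+1}\le(1-\theta_k)Z_k+\theta_kf_k$ and $f_{k+1}\ge(1-\theta_k/2)f_k$, with $\theta_k\in[0,1]$. Then $Z_{k+1}-2f_{k+1}\le(1-\theta_k)(Z_k-2f_k)$, and so
\begin{equation}\label{eq:recursion}
Z_k\le2f_k+(Z_0-2f_0)\prod_{j<k}(1-\theta_j).
\end{equation}
We use this twice, with $\theta_k\ge\beta_k$. In both cases the requirement on $f_k$ holds because Condition~\ref{con:stepsize} gives $\delta_{k+1}^2\ge(1-\beta_k/2)\delta_k^2$. Let $\kappa=\sqrt{nm}\,\rho_K+\delta_K$.

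\textbf{Step 1.} By Lemma~\ref{le:q}, we may apply \eqref{eq:recursion} to $Z_k=\E[\Lq(t,k)]$, $\theta_k=\eta_k/2$, and $f_k=8\delta_k^2$. Here $Z_0\le2nm(1+\lambda\alpha_0D)\le2nm+2f_0$, and $1-\theta_k\le1-4\beta_k\le(1-\beta_k)^4$ by \eqref{eq:wlog}. Thus $Z_k\le2nm\rho_k^4+16\delta_k^2$. Since $e_{t,k}\le2H\Lq(t,k)^{1/2}$, Jensen's inequality gives
\begin{equation}\label{eq:e}
\E[e_{t,k}]\le8H\big(\sqrt{nm}\,\rho_k^2+\delta_k\big),\qquad\text{and in particular}\qquad\E[e_{t,K}]\le8H\kappa .
\end{equation}

\textbf{Step 2.} Since $\Ls(0)=0$, inequalities \eqref{eq:sum} and \eqref{eq:e} give $\E[\Ls(t)]\le16H^2\kappa$ for all $t$.

\textbf{Step 3.} Take expectations in Lemma~\ref{le:policy}, and use Steps 1 and 2 and $\beta_k\le c\le\delta_k$. We obtain
\[
\E[\Lp(t,k+1)]\le(1-\beta_k)\E[\Lp(t,k)]+\beta_k(f_k+C\rho_k^2),
\]
where now
\[
C=\frac{16H^2\sqrt{nm}}\tau,\qquad f_k=16H^2\kappa+2\tau\log m+4H\bar\epsilon+\frac{20H^2\delta_k}\tau .
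\]
Since $\beta_k\le1/2$, we have $\beta_k+2(1-\beta_k)^2\le2(1-\beta_k)$. Hence $Z_k=\E[\Lp(t,k)]+2C\rho_k^2$ satisfies $Z_{k+1}\le(1-\beta_k)Z_k+\beta_kf_k$. Also $Z_0\le2H+2\tau\log m+2C\le2f_0+3C$. By \eqref{eq:recursion}, $\E[\Lp(t,K)]\le2f_K+3C\rho_K$. As $\tau\le1$, it follows that for all $t$,
\[
\E[G_t+e_{t,K}]\lesssim\omega:=\tau\log m+H\bar\epsilon+H^2\kappa/\tau .
\]

\textbf{Step 4.} Since $\Lv(0)=\|\cB0\|_\infty\le1$, iterating \eqref{eq:v} gives $\E[\Lv(T)]\lesssim\gamma^T+H\omega$. By \eqref{eq:ng},
\[
\E[\NG(\pi_{T,K}^1,\pi_{T,K}^2)]\lesssim H\gamma^T+H^2\omega,
\]
which is \eqref{eq:main}. This proves Theorem~\ref{thm:main}.\hfill\qed

\section{Conclusion}\label{sec:conclusion}
We derived the finite-sample guarantees for VI-SBR in zero-sum stochastic games from three short arguments: error propagation in the outer loop, a be-the-leader inequality for the policies, and a hitting-time weighted drift inequality for the $q$-functions. Only the last involves probability, and it looks just one step ahead, which is why aperiodicity is not needed.

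Two limitations remain. Our Lyapunov function for the policies controls the Nash gap only up to the smoothing bias, so it does not give the separate result of \citet{chen2024} on convergence to the Nash distribution of a matrix game. We have also not improved the exponent in $\epsilon^{-8}$. It would be interesting to know whether VI-SBR can match the $\tilde{\mathcal O}(\epsilon^{-4})$ sample complexity of \citet{zhang2026}.

\appendix
\section{Proofs of the Corollaries}\label{ap:corollaries}
In both corollaries, $\beta_K\le c\le\mu_{\min}/2$. Let $z=z_{\beta_K}$. From any state, the chain $P_d$ is at $s$ after $z$ steps with probability at least $\mu_{\min}/2$. Hence $D\le2z/\mu_{\min}\le z/\lambda$, where we used $\ell\le1/2$. Therefore
\begin{equation}\label{eq:delta}
\delta_K\le\frac{\sqrt{nm}\,c}\lambda+\Big(\frac{2z\alpha_K}\lambda\Big)^{1/2}.
\end{equation}
The term involving $T$ in either corollary is at least $H\gamma^{T-1}$. It thus dominates the first term of \eqref{eq:main}, whether Theorem~\ref{thm:main} is applied to $\pi_{T,K}$ or to $\pi_{T-1,K}$.

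\subsection{Proof of Corollary~\ref{co:explore}}
Here $\lambda\ge\mu_{\min}\tau/m$ and $\rho_K=(1-\beta)^K$. By \eqref{eq:delta}, the remaining terms of \eqref{eq:main} are at most an absolute constant times
\[
H^3m\tau+\frac{H^4\sqrt{nm}}\tau(1-\beta)^K+\frac{H^4n^{1/2}m^{3/2}}{\mu_{\min}\tau^2}\frac\beta\alpha+\frac{H^4(mz_\beta\alpha)^{1/2}}{\mu_{\min}^{1/2}\tau^{3/2}} .
\]
Each of these is at most the corresponding term in the corollary.

For the sample complexity, fix the game and apply Theorem~\ref{thm:main} directly, so that aperiodicity is not used. The bound is
\[
\mathcal O\big(\gamma^T+\tau+\tau^{-1}e^{-\beta K}+c\tau^{-2}+\alpha^{1/2}\tau^{-3/2}\big).
\]
Choose $\tau=\Theta(\epsilon)$, $c=\Theta(\epsilon^3)$, and $\alpha=\Theta(\epsilon^5)$, so that $\beta=\Theta(\epsilon^8)$. Then $T=\mathcal O(\log(1/\epsilon))$ and $K=\mathcal O(\epsilon^{-8}\log(1/\epsilon))$ suffice, and the algorithm uses $(T+1)K$ samples.\hfill\qed

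\subsection{Proof of Corollary~\ref{co:softmax}}
Here $\lambda=\mu_{\min}\ell_\tau$. The first bound in \eqref{eq:ratio} gives $c\le\lambda\tau\le\sqrt\lambda\,\tau$. The geometric mean of the two bounds gives $c\le\lambda\tau^2/(\sqrt{nm}\,H^2)$. By \eqref{eq:delta},
\[
\frac{H^4\delta_K}\tau\le H^2\tau+\frac{H^4(2z\alpha_K)^{1/2}}c .
\]
The first term is $\lesssim\mathcal E$, since $m\ge2$. Thus the movement of the policies costs no more than the smoothing bias, which is why no bootstrapping is needed. The second term is dominated by the last term in each part of the corollary.

It remains to bound $H^4\sqrt{nm}\,\rho_K/\tau$. Note that $\sqrt{nm}\le L_{\mathrm{in}}$. In part (1), we have $K-z_\beta\ge1$ and $\rho_K=(1-\beta)^K\le(1-\beta/2)^{(K-z_\beta-1)/2}$, so the second term of the bound dominates it. In part (2), Condition~\ref{con:stepsize} gives $\rho_K\le\alpha_K/\alpha_0\le(\alpha_K/\alpha_{k_0})^{1/2}$. Since $1/\tau\le1/c$, the last term of the bound dominates it.\hfill\qed

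\end{document}
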